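# Exact period lengths for integral discrete-time production planning formulations with arbitrary recipes

Claude

*Autonomous unpublished manuscript*

## Abstract

Maravelias and Papalamprou (2009) showed that the material balance polyhedron of a discrete-time planning model for multi-stage continuous processes is integral when the period length is chosen suitably. We determine exactly how far this result extends. Recipes may have any number of inputs and outputs and any rational coefficients. We ask for period lengths that give integrality for every number of periods and for all data that are multiples of prescribed units, with net deliveries of either sign allowed for every chemical. Such a length exists if and only if each component of the recipe matrix, up to scaling and repetition of rows and columns, is a signed incidence matrix or the transpose of one. In that case the valid lengths are precisely the divisors of an explicit number. For every other recipe there are bounded data with $m$ delivery dates that force the period length to be exponentially small in $m$. When each task belongs to one unit, we also characterize the plants and period lengths for which the complete LP-relaxation, including the assignment constraints, is integral in the same sense.

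**Keywords:** Production planning; Mixed-integer programming; State-task network; κ-Regularity; Total unimodularity

## 1. Introduction

Discrete-time models based on the state-task network (Kondili, Pantelides, & Sargent, 1993) are a standard tool for planning chemical production. Maravelias and Papalamprou (2009) studied such a model for multi-stage continuous processes, in which tasks pass material from one chemical to the next without conversion coefficients. They split the LP-relaxation into an assignment part and a material balance part. For the second part they proved that the constraint matrix is κ-regular for integral data, and that the polyhedron is integral for a suitable period length $\Delta t$.

Later work identified special cases with network, totally unimodular, binet or 2-regular matrices (Papalamprou & Maravelias, 2010), and interpreted conversion coefficients through generalized flows in time-expanded networks (Maravelias, 2012). For a single matrix, the denominators of vertices are governed by κ-regularity (Appa & Kotnyek, 2004) and by the circuit imbalance measures of Ekbatani, Natura, and Végh (2021). This theory does not tell us whether a suitable $\Delta t$ exists for a given plant. Shortening the period increases the number of periods, and κ may grow as a result. To our knowledge, the plants for which a period length can be guaranteed have not been characterized.

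We give such a characterization. Call $\Delta t$ *admissible* if the material balance polyhedron is integral for every number of periods and for all inventories, capacities and net deliveries that are multiples of prescribed units. We prove three results.

1. For a class of recipes that we call *network-like*, $\Delta t$ is admissible if and only if it divides an explicit number $\Delta t^*$ (Theorem 1). The class contains the multi-stage processes above. It also contains assembly and separation structures whose tasks have arbitrarily many inputs and outputs.
2. No other recipe has an admissible period length. Bounded data with $m$ delivery dates can force $\Delta t\le C2^{-cm}$ (Theorem 2).
3. If each task belongs to one unit, a condition of the same kind is necessary and sufficient for the complete LP-relaxation to be integral for all numbers of periods and all such data (Theorem 3).

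The necessity statements use the freedom to place net deliveries of either sign on any chemical.

Several ingredients are borrowed. The sufficiency part of Theorem 1 rests on the known half-integrality of signed incidence matrices (Appa & Kotnyek, 2006). Essentially the same class of matrices appears as a sufficient condition for contractivity of reaction networks in Duvall, Al-Radhawi, Jatkar, and Sontag (2024). Blanchini and Giordano (2014) study products of rank-one updates of the identity built from a stoichiometric matrix, and Duvall (2024) gives a computational test for nonexpansiveness. We use such products to construct fractional vertices.

Section 2 collects background material, and Section 3 states the model. The results are proved in Section 4 and discussed in Section 5.

## 2. Background

### 2.1. Preliminaries

For rational numbers, $x$ *divides* $y$ if $y\in x\mathbf Z$. The gcd and lcm of rational numbers are understood accordingly and are positive. Unit vectors are denoted by $e$ with a subscript. We write $T_N$ for the $N\times N$ lower triangular matrix of ones. The Kronecker product $T_N\otimes A$ has entry $A_{ki}$ in row $(k,n)$ and column $(i,m)$ if $m\le n$, and entry $0$ otherwise.

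The *graph* of a matrix has a node for each row and each column, and an edge for each nonzero entry. Connectedness, components and distances refer to this graph.

### 2.2. Total unimodularity and κ-regularity

A matrix is *totally unimodular* (TU) if all its square submatrices have determinant $0$ or $\pm1$. A rational matrix is *κ-regular* if $\kappa R^{-1}$ is integral for every non-singular square submatrix $R$. An integral matrix is TU if and only if it is 1-regular.

### 2.3. Signed incidence matrices

**Definition 1.** A $\{0,\pm1\}$ matrix $G$ is of *flow type* if each column has at most two nonzeros. It is then *balanced* if its rows can be multiplied by $\pm1$ so that every column with two nonzeros sums to zero. A matrix is of *assembly type* if its transpose is of flow type, and it is then balanced if its transpose is.

A matrix of flow type defines a signed graph. The nodes are the rows, the edges are the columns with two nonzeros, and an edge is negative if its two entries are equal. The matrix is balanced if and only if there is no *negative cycle*, that is, no cycle with an odd number of negative edges (Harary, 1953). The following facts are standard (see Appa & Kotnyek, 2006).

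**Lemma 1.** *Let $E$ be a non-singular matrix of flow type, let $v$ be integral, and let $x=E^{-1}v$.*

*(a) The vector $2x$ is integral, and $x$ is integral on every column that is not an edge of a negative cycle.*

*(b) If the signed graph of $E$ is connected and contains a negative cycle, and $v$ is a unit vector, then $x=\pm\frac12$ on each edge of that cycle.*

*Proof.* Repeatedly eliminate a row with a single nonzero, together with its variable. The eliminated variables are integral, and the right-hand side stays integral. What remains has exactly two nonzeros in each row and column, so it consists of disjoint cycles. A non-singular cycle is negative and has determinant $\pm2$. All its cofactors are $\pm1$, so all entries of its inverse are $\pm\frac12$. This proves (a). In (b), the elimination moves the unit right-hand side along a path to one node of the cycle. ∎

## 3. Problem statement and formulation

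We are given tasks $i\in\mathbf I$, units $j\in\mathbf J$, chemicals $k\in\mathbf K$, and $N$ periods of length $\Delta t$. The sets $\mathbf I_j$ of tasks of the units partition $\mathbf I$. All data, including $\Delta t$, are rational.

| Symbol | Meaning |
|---|---|
| $\alpha_{ki}$ | net production of $k$ per unit extent of task $i$ |
| $\rho_i>0$, $\beta_i=\rho_i\Delta t$ | rate and batch size of task $i$ |
| $\sigma_k$, $\zeta_k$ | initial inventory and storage capacity, $0\le\sigma_k\le\zeta_k$ |
| $\gamma_{kn}$ | net delivery at time point $n$ (negative for demand) |
| $W_{in}\in\{0,1\}$ | 1 if task $i$ runs in period $n$ |
| $B_{in}=\beta_iW_{in}$, $S_{kn}$ | extent and inventory |

The *recipe matrix* $A=(\alpha_{ki})$ has columns $a_i$. We assume that it has no zero row or column. The constraints are

$$\sum_{i\in\mathbf I_j}W_{in}\le1\qquad\forall j,n,\tag{1}$$

$$S_{kn}=S_{k,n-1}+\sum_i\alpha_{ki}B_{in}+\gamma_{kn},\qquad 0\le S_{kn}\le\zeta_k\qquad\forall k,n,\tag{2}$$

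with $S_{k0}=\sigma_k$. Put $d_{kn}=\sigma_k+\sum_{m\le n}\gamma_{km}$. Eliminating the inventories turns (2) into

$$0\le d_{kn}+\big((T_N\otimes A)B\big)_{kn}\le\zeta_k\qquad\forall k,n.\tag{3}$$

Let $\mathbf P^1$ be the set of $W\ge0$ satisfying (1), and let $\mathbf P^2$ be the set of $W\ge0$ satisfying (3). The LP-relaxation is $\mathbf P=\mathbf P^1\cap\mathbf P^2$. The bounds $W_{in}\le1$ follow from (1) and are not part of $\mathbf P^2$. The set $\mathbf P^1$ is a product of simplices with integral vertices. We call a polyhedron *integral* if $W$ is integral at each of its vertices.

**Definition 2.** Fix rational units $\delta_k>0$. The data are *compatible* if $\sigma_k,\zeta_k,\gamma_{kn}\in\delta_k\mathbf Z$ for all $k,n$. A period length $\Delta t$ is *admissible* if $\mathbf P^2$ is integral for every $N$ and all compatible data.

For compatible data, the numbers $d_{kn}\in\delta_k\mathbf Z$ can be chosen independently of one another.

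**Definition 3.** A connected rational matrix $A$ is *network-like* if

$$\alpha_{ki}=r_k\,G_{\bar k\bar\imath}\,c_i\qquad\forall k,i,\tag{4}$$

where $G$ is of flow or assembly type, the maps $k\mapsto\bar k$ and $i\mapsto\bar\imath$ are onto the rows and columns of $G$, and $r_k,c_i$ are nonzero rationals. A general matrix is network-like if each of its components is.

The definition can be tested in polynomial time. Keep one member of each class of proportional rows or columns, scale the entries on a spanning tree to $1$, and inspect the result.

For each component, fix a representation (4) and a type of $G$. For $k$ and $i$ in the same component, set $\varepsilon_{ki}=2$ in the following two cases:

- $G$ is unbalanced of flow type, and column $\bar\imath$ has two nonzeros;
- $G$ is unbalanced of assembly type, and row $\bar k$ has two nonzeros.

Otherwise set $\varepsilon_{ki}=1$. Finally, let

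$$\omega_{ki}=\varepsilon_{ki}\,|r_kc_i|.$$

## 4. Polyhedral results

### 4.1. A criterion for admissibility

We begin with a weighted form of the argument of Hoffman and Kruskal (1956) and Appa and Kotnyek (2004).

**Lemma 2.** *The length $\Delta t$ is admissible if and only if*

$$\delta_k\,(R^{-1})_{(i,m),(k,n)}\in\beta_i\mathbf Z\tag{5}$$

*for every $N$, every non-singular submatrix $R$ of $T_N\otimes A$, and every row $(k,n)$ and column $(i,m)$ of $R$.*

*Proof.* At a vertex, the nonzero part of $B$ equals $R^{-1}v$ for some such $R$, where $v_{kn}\in\{-d_{kn},\zeta_k-d_{kn}\}\subseteq\delta_k\mathbf Z$. Hence (5) implies that $W$ is integral.

Conversely, fix $R$ and one of its rows $(k,n)$. Choose a large integer $D$ such that $D\in\beta_i\mathbf Z$ and $D\alpha_{pi}\in\delta_p\mathbf Z$ for all tasks $i$ and chemicals $p$. Let
$$B=D\mathbf 1+\delta_kR^{-1}e_{(k,n)}\ge0$$
on the columns of $R$, and let $B=0$ elsewhere. Put $d=-(T_N\otimes A)B$ on the rows of $R$; these values are compatible. Take $\sigma=0$, and choose first the other entries of $d$ and then $\zeta$ compatible and large. Then $B$ defines a vertex of $\mathbf P^2$, and its integrality gives (5). ∎

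### 4.2. Network-like recipes

**Lemma 3.** *Let $G$ be connected and of flow or assembly type, with $\varepsilon_{ki}$ as above.*

*(a) For each non-singular submatrix $R$ of $T_N\otimes G$, we have $\varepsilon_{ki}(R^{-1})_{(i,m),(k,n)}\in\mathbf Z$.*

*(b) For each row $k$ and column $i$ of $G$, some such entry equals $\pm1/\varepsilon_{ki}$.*

*Proof.* Up to reversing the order of the periods, $(T_N\otimes G)^{\mathrm T}$ equals $T_N\otimes G^{\mathrm T}$. We may therefore assume that $G$ is of flow type.

Let $E_N$ be the matrix of the equations
$$s_n-s_{n-1}-Gb_n=v_n\qquad(n=1,\dots,N;\ s_0=0)$$
in the unknowns $b,s$. It is of flow type, and it is balanced if $G$ is. Summing over periods gives the equivalent system
$$s-(T_N\otimes G)b=(T_N\otimes I)v.$$

Let $R$ be a square submatrix of $T_N\otimes G$ with row set $\mathbf L$ and column set $\mathbf M$. Let $E$ consist of the columns of $E_N$ that belong to $b_{im}$ with $(i,m)\in\mathbf M$ and to $s_{kn}$ with $(k,n)\notin\mathbf L$. Every square matrix made of columns of $E_N$ arises in this way. The matrix $E$ is non-singular exactly when $R$ is, and in that case the solution of $E(b,s)=v$ satisfies

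$$b=-R^{-1}\big((T_N\otimes I)v\big)_{\mathbf L}.\tag{6}$$

The map $T_N\otimes I$ is a bijection on integral vectors. Thus (a) follows from Lemma 1(a).

For (b), suppose first that $\varepsilon_{ki}=1$. The rows and columns on a shortest path from $i$ to $k$ form a bidiagonal submatrix of $G=T_1\otimes G$. The $(i,k)$ entry of its inverse is $\pm1$.

Suppose next that $\varepsilon_{ki}=2$. The signed graph of $E_2$ consists of two copies of the signed graph of $G$, joined by a perfect matching. It is 2-connected and contains a negative cycle $Z$.

Some negative cycle contains a copy of the edge $i$. Indeed, if $Z$ does not, then by 2-connectivity a copy of $i$ lies on a path that meets $Z$ exactly in its two distinct ends. This path forms two cycles with the two arcs of $Z$, and one of them is negative.

Extend a negative cycle through a copy of $i$ to a connected spanning subgraph with no other cycle. Its edges form a non-singular matrix $E$. The column of $s_{k2}$ has a single nonzero and is not used, so $(k,2)\in\mathbf L$. Take $v=e_{(k,2)}$, for which $(T_2\otimes I)v=v$. Lemma 1(b) and (6) give the entry $\pm\frac12$. ∎

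**Theorem 1.** *Let $A$ be network-like, and put*

$$\Delta t^*=\gcd\left\{\frac{\delta_k}{\omega_{ki}\,\rho_i}\ :\ k\text{ and }i\text{ in the same component}\right\}.\tag{7}$$

*Then $\Delta t$ is admissible if and only if it divides $\Delta t^*$. Moreover, the constraint matrix $T_N\otimes(A\operatorname{diag}\beta)$ of (3) is κ-regular for all $N$ if and only if κ is a multiple of $\operatorname{lcm}\{\omega_{ki}\beta_i\}$, taken over the same pairs.*

*Proof.* A non-singular submatrix $R$ of $T_N\otimes A$ splits into square blocks, one for each component. So we may assume that $A$ is connected.

The matrix $R$ cannot contain two rows $(k,n),(p,n)$ with $\bar k=\bar p$, since they would be proportional. The same holds for columns. Thus $R$ is obtained from a submatrix $\bar R$ of $T_N\otimes G$ by scaling rows by $r_k$ and columns by $c_i$, and

$$(R^{-1})_{(i,m),(k,n)}=\frac{(\bar R^{-1})_{(\bar\imath,m),(\bar k,n)}}{r_kc_i}.$$

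Conversely, every $\bar R$ arises in this way, and we may prescribe $k$ and $i$ as the representatives of $\bar k$ and $\bar\imath$.

By Lemma 3, all inverse entries associated with the pair $(k,i)$ are integer multiples of $1/\omega_{ki}$, and one of them equals $\pm1/\omega_{ki}$. Hence (5) holds if and only if $\delta_k/\omega_{ki}\in\rho_i\Delta t\,\mathbf Z$ for all pairs. This proves the first statement. Scaling the columns by $\beta_i$ gives the second. ∎

### 4.3. Projections associated with a recipe

Let $V$ be the column space of a real matrix $A$. For $\alpha_{ki}\ne0$, define a projection of $V$ by

$$\Pi_{ki}\,x=x-\frac{x_k}{\alpha_{ki}}\,a_i.$$

It describes how a perturbation $x$ of the inventories changes when task $i$ is adjusted to keep chemical $k$ at its bound.

Call $A$ *nonexpansive* if the set of all finite products of these projections is bounded. Equivalently, all $\Pi_{ki}$ have norm at most $1$ for some norm on $V$. To obtain such a norm, take the supremum of $\|Qx\|_\infty$ over all products $Q$, including the empty one.

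Scaling columns leaves the projections unchanged, and scaling rows conjugates them. Deleting columns restricts the remaining projections to an invariant subspace, and deleting rows passes to a quotient. All these operations therefore preserve nonexpansiveness.

**Lemma 4.** *Let $A$ be nonexpansive.*

*(a) Its rows and columns can be scaled so that all entries lie in $\{0,\pm1\}$. If $A$ is rational, the factors can be taken rational.*

*(b) If a $2\times2$ submatrix has four nonzero entries and is singular, then its two rows or its two columns are proportional in the whole of $A$.*

*(c) If $\alpha_{ki}\ne0$, then the Schur complement $A'=(\alpha_{pl}-\alpha_{pi}\alpha_{kl}/\alpha_{ki})_{p\ne k,\,l\ne i}$ is nonexpansive.*

*Proof.* (a) A chordless cycle in the graph of $A$ gives a $t\times t$ submatrix $Z$ whose nonzeros are $Z_{ss}$ and $Z_{s+1,s}$, with indices modulo $t$. Put
$$\lambda=\prod_s\left(-Z_{s+1,s}/Z_{ss}\right).$$
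Then $\det Z=(1-\lambda)\prod_sZ_{ss}$. If $\lambda\ne1$, the column space of $Z$ is $\mathbf R^t$, and its projections satisfy
$$\Pi_{ss}e_s=-\frac{Z_{s+1,s}}{Z_{ss}}\,e_{s+1},\qquad \Pi_{s+1,s}e_{s+1}=-\frac{Z_{ss}}{Z_{s+1,s}}\,e_s.$$
Going around the cycle multiplies $e_1$ by $\lambda$ in one direction and by $1/\lambda$ in the other. Hence $|\lambda|=1$.

Splitting along chords shows that the alternating product of the entries on every cycle has modulus $1$. Now scale the entries on a spanning forest to $1$. All other nonzeros then become $\pm1$.

(b) Let the rows be $k,p$ and the columns be $i,l$. Scale so that $\alpha_{ki}=\alpha_{kl}=\alpha_{pi}=1$. Put $V_k=\{x\in V:x_k=0\}$ and $u=a_l-a_i\in V_k$. Direct calculation gives, for any value of $\alpha_{pl}$,

$$\Pi_{kl}\Pi_{pi}\,x=x+x_p\,u\quad(x\in V_k),\qquad u_p=\alpha_{pl}-1.\tag{8}$$

In the singular case $u_p=0$, so the $t$-th power of this map sends $x$ to $x+t\,x_pu$. Boundedness forces either $u=0$ or $x_p=0$ on all of $V_k$. In the first case the columns are proportional, and in the second the rows are.

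(c) The columns of $A'$ are the vectors $u^l=\Pi_{ki}a_l$ with the zero coordinate $k$ omitted. They span $V_k$. We show that each projection $\Pi'_{pl}x=x-x_pu^l/u^l_p$ of $A'$ has norm at most $1$ for the norm inherited from $V$.

If $\alpha_{kl}=0$, then $\Pi'_{pl}=\Pi_{pl}$ on $V_k$. If $\alpha_{pi}=0$, then $\Pi'_{pl}=\Pi_{ki}\Pi_{pl}$ on $V_k$.

Otherwise scale as in (b). By (a), $\alpha_{pl}\in\{0,\pm1\}$. The value $1$ is excluded because $u^l_p\ne0$. By (8), $\Pi'_{pl}$ equals $\Pi_{kl}\Pi_{pi}$ if $\alpha_{pl}=0$, and it equals $\frac12(I+\Pi_{kl}\Pi_{pi})$ if $\alpha_{pl}=-1$. ∎

**Proposition 1.** *A connected nonexpansive rational matrix is network-like.*

*Proof.* Keep one member of each class of proportional rows or columns, and apply Lemma 4(a). It then suffices to prove the following claim. A connected nonexpansive $\{0,\pm1\}$ matrix without proportional rows or columns cannot have both a row and a column with three or more nonzeros.

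Let $A$ be a counterexample with the fewest rows. Among the rows and columns with at least three nonzeros, choose a row $k$ and a column $i$ at minimum distance.

*Case 1: the distance is 1.* Choose two more rows $p,q$ adjacent to $i$, and two more columns $l,l'$ adjacent to $k$. After changes of sign, the submatrix on rows $k,p,q$ and columns $i,l,l'$ is

$$\begin{pmatrix}1&1&1\\1&x_{11}&x_{12}\\1&x_{21}&x_{22}\end{pmatrix}.$$

By Lemma 4(b), $A$ has no singular $2\times2$ submatrix with four nonzeros. Hence each $x_{st}$ is $0$ or $-1$, and no row or column of $(x_{st})$ contains $-1$ twice.

The Schur complement $A'$ at $(k,i)$ is nonexpansive and contains the block $(x_{st}-1)$. By Lemma 4(a),
$$|(x_{11}-1)(x_{22}-1)|=|(x_{12}-1)(x_{21}-1)|.$$
The entries $x_{st}=-1$ all lie on one of the two diagonals, so this equality forces every $x_{st}$ to be $0$. The block thus has four entries $-1$.

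Apply Lemma 4(b) to $A'$. Either rows $p,q$ or columns $l,l'$ of $A'$ are proportional, and hence equal. Rows $p,q$ of $A'$ were obtained by subtracting the same row $k$, and columns $l,l'$ by subtracting the same column $i$. So two rows or two columns of $A$ are equal, a contradiction.

*Case 2: the distance is at least 3.* Let $k,l,p,i',\dots,i$ be a shortest path, where possibly $i'=i$. By the choice of $k$ and $i$, its interior nodes have degree two.

Form the Schur complement $A'$ at $(p,l)$. It is obtained by deleting row $p$ and column $l$ and changing the entry $(k,i')$ from $0$ to $\pm1$. Thus $A'$ is a connected nonexpansive $\{0,\pm1\}$ matrix, and all remaining nodes keep their degrees.

Only row $k$ and column $i'$ could have become proportional to another row or column. We exclude both possibilities.

- A row proportional to row $k$ in $A'$ has at least three nonzeros and is adjacent to $i'$ in $A$. It is closer to $i$ than $k$ is, which is impossible.
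- A column proportional to column $i'$ in $A'$ is adjacent to $k$ in $A$. If $i'=i$, it has at least three nonzeros, contrary to the minimum distance. If $i'\ne i$, it is adjacent to the successor of $i'$ on the path, which gives a shorter path from $k$ to $i$.

So $A'$ is a counterexample with fewer rows, a contradiction. ∎

The next lemma adapts a standard argument for irreducible families of matrices (see Elsner, 1995).

**Lemma 5.** *Let $A$ be connected and not nonexpansive. There is an integer $\ell$ such that, for each $y\in V$, some product $Q$ of at most $\ell$ projections satisfies $\|Qy\|_\infty\ge2\|y\|_\infty$.*

*Proof.* Let $y\ne0$. Consider the span of the images of $y$ under products of length at most $t$. It grows with $t$ until it is invariant under all projections, which happens by $t=\dim V$.

An invariant subspace containing a vector $x$ with $x_k\ne0$ contains $x-\Pi_{ki}x$, and hence $a_i$, for every $i$ adjacent to $k$. By connectedness it contains all columns, so it equals $V$.

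It follows that $\max_Q\|FQy\|_\infty>0$ for every nonzero linear map $F$ of $V$, where $Q$ ranges over products of length at most $\dim V$. By compactness and homogeneity, this maximum is at least $\mu\|F\|\,\|y\|_\infty$ for a constant $\mu>0$. Since $A$ is not nonexpansive, some product $F$ of projections has $\|F\|\ge2/\mu$. Take $\ell$ to be its length plus $\dim V$. ∎

### 4.4. Recipes that are not network-like

**Theorem 2.** *Suppose that $A$ is not network-like. There are constants $c,C>0$, depending only on $A$, $\rho$ and $\delta$, with the following property. For each $m\ge3$ there are compatible capacities $\zeta$ and delivery vectors $\gamma^1,\dots,\gamma^m$, with all entries at most $C$ in absolute value, such that the following holds on every time grid. If $\sigma=0$ and these deliveries are made in order at $m$ distinct time points, with none at other points, then $\mathbf P^2$ is integral only if*

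$$\Delta t\le C\,2^{-cm}.$$

*In particular, an admissible period length exists if and only if $A$ is network-like.*

*Proof.* Setting $B=0$ in all periods without a delivery date defines a face of $\mathbf P^2$. This face is a copy of the polyhedron with $m$ periods. We may therefore take $N=m$.

*A growing perturbation.* By Proposition 1, some component of $A$ is not nonexpansive. We use only its tasks and projections, and extend vectors by zero to the other chemicals. Let $a=\max|\alpha_{ki}|$.

Start with a column $y_1=a_{i_1}$. Concatenate products from Lemma 5 to obtain vectors $y_n=\Pi_{k_ni_n}y_{n-1}$ for $2\le n\le m-2$. Let $Y$ be their largest $\infty$-norm, including that of $y_1$, attained at $n_0$. Then
$$Y\ge2^{\lfloor(m-3)/\ell\rfloor}\|y_1\|_\infty .$$

Discard the steps after $n_0$. Choose a coordinate $k$ where $y_{n_0}$ has modulus $Y$, and a task $i$ with $\alpha_{ki}\ne0$. Use $\Pi_{ki}$ in all steps $n_0+1,\dots,m$. With $y_0=0$, we can write

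$$y_n=y_{n-1}+b_na_{i_n}\quad(1\le n\le m),\qquad (y_n)_{k_n}=0\quad(2\le n\le m).$$

Here $b_1=1$ and $|b_{n_0+1}|\ge Y/a$. Also $b_m=0$, because the last projection is a repetition. Let $b^*=b_{n^*}$ have the largest modulus among the $b_n$. Then $|b^*|\ge Y/a$, and $\|y_n\|_\infty\le2a|b^*|$ for all $n$.

*The data.* Choose a positive integer $D$ such that $D\alpha_{ki}$ and $2aD$ lie in $\delta_k\mathbf Z$ for all $k,i$. Let $u_0=0$. For $n\ge1$, let $u_n$ have all coordinates equal to $2a$, except that coordinate $k_n$ is $0$ when $n\ge2$. Put

$$\zeta_k=4aD,\qquad \gamma^n=D\,(u_n-u_{n-1}-a_{i_n}).$$

These data are compatible and bounded independently of $m$.

*The vertex.* Define

$$B_{i_nn}=D\left(1-\frac{b_n}{b^*}\right),\qquad S_n=D\left(u_n-\frac{y_n}{b^*}\right),$$

with all other extents zero. Then $B\ge0$, and (2) holds. The following constraints are tight:
$$B_{in}=0\ \ (i\ne i_n),\qquad S_{k_nn}=0\ \ (n\ge2),\qquad B_{i_{n^*}n^*}=0.$$

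Consider the difference of two solutions of the balances and these equations. Suppose its extent in period 1 is $t$. Since $\alpha_{k_ni_n}\ne0$, induction shows that its extent in period $n$ is $tb_n$. The last equation then gives $t=0$. Hence our point is a vertex.

Let $\rho_0=\gcd\{\rho_i\}$. If the vertex is integral, both $B_{i_11}=D-D/b^*$ and $B_{i_mm}=D$ lie in $\rho_0\Delta t\,\mathbf Z$. So does their nonzero difference, and therefore

$$\Delta t\le\frac{D}{\rho_0|b^*|}\le\frac{aD}{\rho_0Y}.$$

This is the required bound. Letting $m$ grow shows that no $\Delta t$ is admissible, and Theorem 1 supplies the converse. ∎

### 4.5. The complete formulation

We now restore the assignment constraints. Put

$$g_k=\gcd\{\alpha_{ki}\rho_i:i\in\mathbf I\},\qquad h_{ki}=\alpha_{ki}\rho_i/g_k.$$

Each row of $H=(h_{ki})$ is an integral vector with gcd $1$. The cumulative net production of $k$ up to time point $n$ is $g_k\Delta t\,((T_N\otimes H)W)_{kn}$.

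Let $\tilde H$ consist of the columns $h_i$ of $H$, together with one column $h_i-h_l$ for each pair of tasks $i,l$ of the same unit with $h_i\ne h_l$.

**Theorem 3.** *The following statements are equivalent.*

*(a) The complete relaxation $\mathbf P$ is integral for every $N$ and all compatible data.*

*(b) $\Delta t$ divides $\gcd\{\delta_k/g_k\}$, and $T_N\otimes\tilde H$ is TU for every $N$.*

*(c) $\Delta t$ divides $\gcd\{\delta_k/g_k\}$, and each component of $\tilde H$ has a representation (4) in which $G$ is balanced and all $r_k,c_i$ are $\pm1$.*

*Proof.* Write $\lambda_k=\delta_k/(g_k\Delta t)$. The condition on $\Delta t$ says that all $\lambda_k$ are integers.

*(c) ⇒ (b).* By Lemma 3(a), the integral matrix $T_N\otimes\tilde H$ is 1-regular, and hence TU.

*(b) ⇒ (c).* Regard $\tilde H$ as a recipe with all rates and units equal to $1$. By Lemma 2, the period length $1$ is admissible for it. By Theorems 1 and 2, $\tilde H$ is network-like and every $1/\omega_{ki}$ is an integer.

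The entries of $\tilde H$ lie in $\{0,\pm1\}$, so $|r_kc_i|=1$ on every edge. By connectedness we can normalize all $r_k,c_i$ to $\pm1$. Then $\omega_{ki}=\varepsilon_{ki}$ must equal $1$ for all pairs, so $G$ is balanced.

*(b) ⇒ (a).* After division by $g_k\Delta t$, the constraints (3) are integral lower and upper bounds on $(T_N\otimes H)W$. Let $W$ be a vertex of $\mathbf P$, and let $\Phi$ be the smallest face of $\mathbf P^1$ containing it.

The face $\Phi$ is a product of faces of the simplices $\operatorname{conv}\{0,e_i:i\in\mathbf I_j\}$, one for each unit and period. Its affine hull can therefore be parametrized as $W^0+\sum_sw_sf^s$. Here $W^0$ is integral, and each $f^s$ is $\pm e_i$ or $e_i-e_l$ in a single period, with $i,l$ tasks of one unit.

The tight constraints (3) determine $w$ uniquely. Each vector $(T_N\otimes H)f^s$ is zero or, up to sign, a column of $T_N\otimes\tilde H$. So $w$ solves a non-singular TU system with integral right-hand side, and $W$ is integral.

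*(a) ⇒ (b).* We first prove a claim.

*Claim.* Let $R$ be a non-singular submatrix of some $T_m\otimes\tilde H$. Suppose that a vector $w$ has all entries in $(0,1)$, and that $(Rw)_{kn}\in\mathbf Z+\lambda_k\mathbf Z$ for every row $(k,n)$ of $R$. Then (a) fails.

List the columns and rows of $R$ in order of their periods, with columns before rows within each period. We go through this list and build a plan on a longer horizon. Tasks that are not mentioned in a period are idle.

- For a column of the form $h_i$ with variable $w_s$, append a period with $W_i=w_s$.
- For a column of the form $h_i-h_l$, append a period with $W_i=w_s$ and $W_l=1-w_s$.
- For a row $(k,n)$, append filler periods, each running one task at level $1$, and then one idle period. Call the end of the idle period the *checkpoint* of the row.

At that checkpoint, the cumulative net production of $k$ is $g_k\Delta t\,((Rw)_{kn}+z)$ with $z\in\mathbf Z$. Let $q$ be a positive integer in $\lambda_k\mathbf Z$. Since the $h_{ki}$ have gcd $1$, their nonnegative integer combinations meet every residue class modulo $q$. We can thus choose the fillers so that $(Rw)_{kn}+z\in\lambda_k\mathbf Z$. The cumulative production then lies in $\delta_k\mathbf Z$.

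Choose compatible $d$ so that, at each checkpoint, the inventory of the corresponding chemical is zero. Take the remaining entries of $d$, and then $\zeta$, large. The plan lies in $\mathbf P$. The tight constraints of $\mathbf P^1$ leave only the variables $w_s$ free, and the checkpoints fix $Rw$. The plan is therefore a fractional vertex, which proves the claim.

Now suppose that some $\lambda_k$ has fractional part $\theta>0$. Choose $i$ with $h_{ki}\ne0$, and apply the claim with $R=(h_{ki})$ and $w=\theta/|h_{ki}|$. Thus (a) forces all $\lambda_k$ to be integers.

Suppose finally that $T_m\otimes\tilde H$ is not TU for some $m$. Then it has a non-singular submatrix $R_0$ whose inverse has a non-integral column. Let $w^0\ne0$ be the vector of fractional parts of this column. Then $R_0w^0$ is integral. Keep the columns in the support of $w^0$, and choose rows that give a non-singular submatrix $R$. The claim applies to $R$ and the nonzero part of $w^0$, contradicting (a). ∎

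The structural condition in (c) has a direct meaning for the plant. Identify chemicals whose rows of $H$ agree up to sign, and introduce a dummy node $0$ with $e_0=0$.

**Proposition 2.** *The structural condition in Theorem 3(c) holds if and only if each component of $\tilde H$ is of one of the following two kinds.*

*(i) After changing signs of rows, each task is an arc $h_i=e_u-e_v$. For each unit, all its tasks have the same $u$, or all have the same $v$.*

*(ii) All tasks of any one unit have the same column. After identifying columns that agree up to sign, the component is balanced of assembly type.*

*Proof.* In (i), the differences $h_i-h_l$ are again arcs. In (ii), there are no difference columns. So both kinds satisfy the condition.

Conversely, all tasks of a unit lie in one component of $\tilde H$. Suppose that its matrix $G$ is of flow type. After changing signs of rows, all columns are arcs. The difference of two distinct arcs is an arc only if they have the same $u$ or the same $v$. If two distinct arcs of a unit share $u$, every further arc of that unit must also have this $u$, since it cannot share $v$ with both. The same holds with $u$ and $v$ exchanged. This gives (i).

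Suppose that $G$ is of assembly type and that some unit has tasks with $h_i\ne h_l$. The $\{0,\pm1\}$ vectors $h_i$, $h_l$ and $h_i-h_l$ are then pairwise non-proportional. A row with a nonzero in one of them has nonzeros in at least two. It therefore has no nonzero in any other column of $G$.

By connectedness, $G$ has only these three columns. Up to sign, its rows are among $(1,0,1)$, $(0,1,-1)$ and $(-1,-1,0)$. These rows form a balanced matrix of flow type, so (i) holds again. If there is no such unit, we have (ii). ∎

For these plants, rounding removes the restriction on $\Delta t$, as it does in discrete lot-sizing (Miller & Wolsey, 2003).

**Corollary 1.** *Under the structural condition of Theorem 3(c), for every $\Delta t$ and all rational data, the convex hull of the feasible binary plans is the set of $W\in\mathbf P^1$ satisfying*

$$\left\lceil\frac{-d_{kn}}{g_k\Delta t}\right\rceil\le\sum_{m\le n}\sum_ih_{ki}W_{im}\le\left\lfloor\frac{\zeta_k-d_{kn}}{g_k\Delta t}\right\rfloor\qquad\forall k,n.$$

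*Proof.* These inequalities have the same integral solutions as (3). The proof of (b) ⇒ (a) uses only that the bounds are integral. ∎

## 5. Illustration and discussion

### 5.1. Multi-stage processes

Suppose that each task converts one chemical into an equal amount of another. Then $A$ is balanced of flow type, and $\omega_{ki}=1$. Theorem 1 recovers the existence result of Maravelias and Papalamprou (2009), and it adds the complete list of admissible lengths:

$$\Delta t^*=\gcd_{\text{components }\mathbf C}\ \frac{\gcd\{\delta_k:k\in\mathbf C\}}{\operatorname{lcm}\{\rho_i:i\in\mathbf C\}}.$$

This can exceed the value $\gcd(\delta)/\operatorname{lcm}(\rho)$ obtained from a single κ for the whole plant. For two product lines with rates $2$ and $3$ and data units $2$ and $3$, respectively, the two values are $1$ and $1/6$.

Theorem 3 shows what sharing a unit can change. Take two product lines with distinct chemicals, each with two stages and with all rates equal. With dedicated units, the complete relaxation is integral for all compatible data when $\Delta t$ divides $\Delta t^*$. If the two first-stage tasks share a unit, neither case of Proposition 2 applies, and no period length gives this guarantee.

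### 5.2. A process with a reaction

Consider the three tasks

$$F\to X,\qquad 2X+Y\to3Z,\qquad Z\to U.$$

The recipe is network-like with $G$ balanced of assembly type. In the chemical order $F,X,Y,Z,U$, we may take $r=(2,2,1,3,3)$ and $c=(\frac12,1,\frac13)$. With rates $(2,1,3)$ and a common data unit $\delta$, formula (7) gives $\Delta t^*=\delta/6$. Here $H=G$, so with dedicated units the same period length makes the complete relaxation integral.

Now add a fourth task $Z\to U'$ that makes a new product. No two rows or columns are proportional. The row of $Z$ and the column of the reaction each have three nonzeros. By Theorem 2, no period length is admissible, although the process has no recycle.

### 5.3. Single instances

Admissibility is a guarantee over all compatible data. A particular instance may be integral for other period lengths. However, recognizing this is coNP-hard, even for one period and for tasks with one input and one output.

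To see this, let positive integers $w_1,\dots,w_t,b$ be given. Deliver $b+1$ units of a chemical that cannot be stored. Let tasks $0,1,\dots,t$ convert it into separate products with storage capacities $2,w_1,\dots,w_t$. Take $N=\Delta t=1$, $\rho_0=2$, and all other rates equal to $1$.

At a vertex of $\mathbf P^2$, all extents are integers, and at most one is strictly between its bounds. A fractional vertex therefore exists exactly when some vertex has $B_{01}=1$. This happens exactly when a subset of the $w_i$ sums to $b$.

Outside the network-like class, even a single instance may have no suitable grid. Take two chemicals and two tasks with
$$a_1=(-1,\tfrac12)^{\mathrm T},\qquad a_2=(\tfrac12,-1)^{\mathrm T}.$$
Let the rates and capacities be $1$, let $\sigma=(\frac12,0)$, and let there be no deliveries. Divide a horizon of length $1$ into $N$ periods. Run the tasks alternately, each until its input is exhausted. This gives a vertex of $\mathbf P^2$ with extent $2^{-n}$ in period $n$. In the last period $W=N2^{-N}$, which is fractional for every $N\ge1$.

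## 6. Conclusions

A choice of period length can make the material balance polyhedron integral for all horizons and all compatible data exactly when the recipe is network-like. Formula (7) then gives the longest such period. For every other recipe, bounded data can force an exponentially fine grid. Theorem 3 answers the same question for the complete formulation.

We have not treated processing delays or changeovers. The necessity results also leave open what happens when supplies and demands are restricted to raw materials and final products.
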